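\documentclass[10pt,reqno]{amsart}
\usepackage{amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}

\renewcommand{\Pr}{\mathrm{P}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\PC}{\mathrm{P}_{C}}
\newcommand{\EC}{\mathrm{E}_{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\rmd}{\mathrm{d}}

\begin{document}

\title[Lower deviations for maxima of linear processes]
{Persistence and lower deviations for maxima of heavy-tailed linear processes with random power-law coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the probability, given the coefficients, that the maximum $M_n$ of a causal linear process with a non-degenerate Fr\'echet limit is atypically small. The innovations are i.i.d., regularly varying with index $\alpha$ and a non-negligible left tail, and centered if $\alpha>1$. The coefficients are bounded random multiples of a regularly varying sequence of index $-\beta$, where $\beta>\max\{1/\alpha,1/2\}$. For multipliers that are asymptotically stationary, ergodic, positive and bounded away from zero, we obtain two-term asymptotics for the distribution function of $M_n$, uniformly over all non-negative levels. At a fixed level it is equivalent to an explicit regularly varying sequence of index $-\alpha\beta$. For i.i.d.\ multipliers of both signs with positive mean, the probability of staying below a fixed level is $\exp\{-(c+o(1))(\log n)^2\}$ with an explicit $c$, and we find the whole rate function on this scale. For centered i.i.d.\ multipliers the decay is at least stretched exponential.
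\end{abstract}

\maketitle

\section{Introduction}\label{S:intro}

Let $(X_i)$ be a strictly stationary sequence and $M_n=\max\{X_1,\ldots,X_n\}$. If the variables are independent and $\lambda(x)=\Pr(X_1>x)$, then $\Pr(M_n\le x)=(1-\lambda(x))^n$. The resulting approximation
\begin{equation}\label{e:approx}
 \Pr(M_n\le x)\approx e^{-n\lambda(x)}
\end{equation}
is the source of the classical limit laws, but it is useful far below the scale of those laws. It gives the logarithm of the probability correctly whenever $\lambda(x)\to0$, however slowly. At a fixed level $x$ the left-hand side is called the persistence probability. It is the tail of the waiting time for the first exceedance of $x$.

For a linear process $X_i=\sum_{j\ge0}C_jZ_{i-j}$ with i.i.d.\ heavy-tailed innovations and deterministic coefficients, the limit theory of $M_n$ goes back to Rootz\'en~\cite{Ro78} and Davis and Resnick~\cite{DaRe85}. Random coefficients were considered by Kulik~\cite{Ku06} and by Krizmani\'c~\cite{Kr20}. The latter proved functional convergence of the partial maxima when the $C_j$ are independent of the innovations and satisfy moment conditions. Given the coefficients, the limit is an extremal process which depends on them only through the largest positive and the largest negative one. Thus, with $\PC$ denoting probability given the coefficients, \eqref{e:approx} holds on the typical scale of $M_n$ with $\lambda(x)=\PC(\sup_jC_jZ_0>x)$. Tails and upper large deviations of such processes were studied by Mikosch and Samorodnitsky~\cite{MiSa00} and Hult and Samorodnitsky~\cite{HuSa08,HuSa10}. This paper is about levels below the typical scale. We ask how far down \eqref{e:approx} remains true, and what replaces it.

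Persistence of stationary processes has mostly been studied under Gaussian or Markov assumptions; see the survey of Aurzada and Simon~\cite{AuSi15}. For Gaussian processes with long memory, stretched exponential rates were found by Dembo and Mukherjee~\cite{DeMu17} and Feldheim et al.~\cite{FFN21}. For finite order autoregressions and moving averages see Aurzada et al.~\cite{AMZ21}, Hinrichs et al.~\cite{HKW20} and, for stable innovations, Mendon\c{c}a and Smii~\cite{MeSm26}. Denisov et al.~\cite{DHKW22} obtained subexponential asymptotics for AR(1) sequences whose innovations have no power moments. We know of no corresponding results for heavy-tailed linear processes whose coefficients decay like a power, a class which contains the fractional ARIMA models.

We suppose that the innovations are regularly varying with index $\alpha$, have a non-negligible left tail and are centered if $\alpha>1$, and that the limit law of the maxima is non-degenerate. The coefficients are $C_j=\xi_jw_j$, where the random multipliers $\xi_j$ are bounded and $(w_j)$ is regularly varying with index $-\beta$, $\beta>\max\{1/\alpha,1/2\}$. Put $\gamma=\alpha\beta$. Then \eqref{e:approx} has the correct exponent as long as $1\ll n\lambda(x)\le(\gamma-\eps)\log n$. At lower levels we find three different behaviors, which the functional limit theorem does not distinguish. Each holds for almost every realization of the coefficients.

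\begin{itemize}
\item[(a)] Let $(\xi_j)$ be asymptotic to a stationary ergodic sequence with values in a compact subset of $(0,\infty)$. Up to a small shift of the level, which is not needed for smooth tails,
\[
 \PC(M_n\le x)\sim e^{-n\lambda(x)}+\pi_n\qquad\text{uniformly in }x\ge0,
\]
where $\pi_n$ is explicit and regularly varying with index $-\gamma$ (Theorem~\ref{t:pos}). In particular the persistence probability is equivalent to $\pi_n$. The formula is a counterpart for maxima of the two-term approximations for heavy-tailed sums in Nagaev~\cite{Na79}.
\item[(b)] Let the $\xi_j$ be i.i.d., of both signs and with positive mean, and let $I$ be their Cram\'er transform. Then for fixed $x$
\[
 \PC(M_n\le x)=\exp\Big\{-\Big(\frac{\gamma}{I(0)}+o(1)\Big)(\log n)^2\Big\}.
\]
Theorem~\ref{t:signed} gives the logarithmic asymptotics at all non-negative levels with $n\lambda(x)\gg\log n$.
\item[(c)] Let the $\xi_j$ be i.i.d., non-degenerate and centered. Then \eqref{e:approx} keeps the correct exponent for $1\ll n\lambda(x)\le n^\delta$, with some $\delta>0$. Hence the persistence probability decays at least at a stretched exponential rate (Theorem~\ref{t:centered}). We do not determine its exact order.
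\end{itemize}

The explanation is as follows. With positive coefficients, one very large negative innovation in the past keeps the process so low during $\{1,\ldots,n\}$ that the large positive innovations of this period cause no exceedance. With coefficients of both signs the same innovation would itself cause exceedances. About $\log n/I(0)$ such innovations must then act together, so that the sum of their multipliers is positive at each of the $n$ times. With centered multipliers this averaging brings no gain.

The idea that one large innovation can hold a process on one side of a level appears, for autoregressions, in \cite{HKW20,DHKW22}. A large innovation at a distance of order $n$ also drives the large deviations of sums of long memory moving averages in Wang and Samorodnitsky~\cite{WaSa26}. A rate $(\log n)^2$ caused by logarithmically many large jumps was found by Bhattacharya et al.~\cite{BPZ22} for sample averages of i.i.d.\ vectors. Their jumps act one after another, at geometrically spaced times. Ours act simultaneously, and their number is set by the law of the coefficients.

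Section~\ref{S:Pre} contains the assumptions and a decomposition of the process into large and small terms. In Section~\ref{S:LD} we prove two general bounds for the distribution of the maximum. We apply them first to eventually positive coefficients and then to coefficients of both signs.

\section{Preliminaries}\label{S:Pre}

\emph{Linear processes}. The following assumptions hold throughout. The variables $Z$ and $Z_i$, $i\in\mathbb Z$, are i.i.d., the tail $T(x)=\Pr(|Z|>x)$ is regularly varying with index $-\alpha<0$, and
\begin{equation}\label{e:Z}
 \frac{\Pr(Z>x)}{T(x)}\to p,\qquad \frac{\Pr(Z<-x)}{T(x)}\to r>0\qquad\text{as }x\to\infty.
\end{equation}
If $\alpha>1$, then $\E Z=0$. The sequence $(a_n)$ satisfies $nT(a_n)\to1$. We consider
\begin{equation}\label{e:X}
 X_i=\sum_{j=0}^\infty C_jZ_{i-j},\qquad C_j=\xi_jw_j .
\end{equation}
Here $(w_j)$ is deterministic, positive, non-increasing and regularly varying with index $-\beta$, and
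\[
 w_0=1,\qquad \beta>\max\{1/\alpha,1/2\},\qquad \gamma:=\alpha\beta>1.
\]
The sequence $(\xi_j)$ is independent of the innovations, and $B:=\sup_j|\xi_j|<\infty$ a.s. Fix $q<\alpha\wedge2$ with $q\beta>1$, and with $q>1$ if $\alpha>1$. Then $\E|Z|^q\sum_jw_j^q<\infty$, so the series in \eqref{e:X} converges a.s.

We write $\PC$ and $\EC$ for probability and expectation given $(C_j)$. With $z^\pm=(\pm z)\vee0$, put $C_\pm=\max_jC_j^\pm$, and let $J_0$ be such that both maxima are attained at lags $j\le J_0$. We assume that
\[
 \theta:=pC_+^\alpha+rC_-^\alpha>0\qquad\text{a.s.}
\]
Define $\lambda(x)=1$ for $x\le0$ and
\[
 \lambda(x)=\PC\Big(\sup_jC_jZ>x\Big)=\PC(C_+Z>x)+\PC(-C_-Z>x),\qquad x>0.
\]
Then $\lambda(x)\sim\theta T(x)$ as $x\to\infty$. The letters $K$ and $c$ denote positive constants which may change from line to line. Under $\PC$ these constants, the $o(1)$ terms and the meaning of ``large $n$'' may depend on the coefficients.

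\emph{Regular variation}. We use two standard facts (Bingham et al.~\cite{BGT89}, Theorems 1.5.2 and 1.5.6). First, $T(ys)/T(s)\to y^{-\alpha}$ as $s\to\infty$, uniformly in $y\ge\eps$ for each $\eps>0$. Second, Potter's bound
\[
 T(ys)/T(s)\le2\max\{y^{-\alpha+\eps},y^{-\alpha-\eps}\}
\]
holds when $s$ and $ys$ are large enough. Applied to both $T$ and $(w_j)$, it gives a number $\gamma'>1$ such that $T(s/w_j)\le K((m+1)/(j+1))^{\gamma'}T(s/w_m)$ for all large $s$ and all $j\ge m\ge0$. Hence
\begin{equation}\label{e:tailsum}
 \sum_{j\ge m}T(s/w_j)\le K(m+1)T(s/w_m).
\end{equation}

\emph{Large and small terms}. Fix $\eta\in(0,1/8)$ and put
\[
 u=n^{(1-\eta)/\alpha},\qquad v=n^{(1-\eta/2)/\alpha},\qquad N=\lfloor n^{1-3\eta}\rfloor,\qquad \delta_0=\frac{\eta}{4(\alpha\vee1)}.
\]
Note that $nT(u)=n^{\eta+o(1)}$ and $nT(v)=n^{\eta/2+o(1)}$. We say that an index $l$ \emph{reaches} a time $i\ge l$ if $w_{i-l}|Z_l|>u$. The times reached by $l$ form an interval starting at $l$, which is empty if $|Z_l|\le u$. We have
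\begin{equation}\label{e:dec}
 X_i=S_i+\sum_{l\text{ reaches }i}C_{i-l}Z_l,\qquad S_i=\sum_{j\ge0}C_jZ_{i-j}1_{\{w_j|Z_{i-j}|\le u\}}.
\end{equation}
An index is \emph{active} if it reaches some time in $\{1,\ldots,n\}$. An active index $l$ is \emph{long} if $w_N|Z_l|>u$, and \emph{short} otherwise. Let $\cL$ be the set of long indices and $\cB$ the set of times reached by short ones. These sets depend on the innovations only. For a finite set $A$ of integers $l\le n$, write $Z_A=(Z_l)_{l\in A}$ and
\[
 H_i^A=\sum_{l\in A,\ l\text{ reaches }i}C_{i-l}Z_l .
\]
By \eqref{e:dec},
\begin{equation}\label{e:dec2}
 X_i=S_i+H_i^{\cL},\qquad i\in\{1,\ldots,n\}\setminus\cB.
\end{equation}
Let $G$ be the event that $\max_{1\le i\le n}|S_i|\le v$ and at most $n^{2\eta}$ indices are active. A short index reaches at most $N$ times, so $|\cB|\le n^{1-\eta}$ on $G$.

\begin{lem}\label{l:small}
There is a constant $K$ such that $\PC(|S_i|>s)\le Ke^{-s/u}$ for all $n$, $i$ and $s>0$. The same bound holds if any fixed finite set of terms is removed from $S_i$.
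\end{lem}

\begin{proof}
Put $V_j=w_j|Z|/u$ and $Y_j=u^{-1}C_jZ1_{\{V_j\le1\}}$. Then $|Y_j|\le B$ and $\EC Y_j^2\le B^2\E V_j^q$. Moreover $|\EC Y_j|\le B\,\E V_j^q$. This is immediate if $q\le1$, and if $q>1$ it follows from $\E Z=0$, which gives $|\EC Y_j|\le B\,\E V_j1_{\{V_j>1\}}$. Since $e^y\le1+y+e^By^2$ for $|y|\le B$, and $u\ge1$, independence and Fatou's lemma yield
\[
 \EC e^{\pm S_i/u}\le\exp\Big\{(B+B^2e^B)\,\E|Z|^q\sum_jw_j^q\Big\}.
\]
This remains true after removing terms. Markov's inequality completes the proof.
\end{proof}

\begin{lem}\label{l:count}
Put $\nu_n=n^{-\gamma(1-4\eta)}$. For large $n$ we have $\PC(G^c)\le\exp(-n^{\delta_0})$ and
\begin{equation}\label{e:count}
 \Pr(|\cL|\ge k)\le\sum_{|A|=k}\Pr(A\subseteq\cL)\le\nu_n^k,\qquad k=0,1,2,\ldots
\end{equation}
\end{lem}

\begin{proof}
Whether $l$ is active, or long, depends on $Z_l$ only. By \eqref{e:tailsum} the expected number of active indices is
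\[
 m_n=nT(u)+\sum_{j\ge1}T(u/w_j)=n^{\eta+o(1)}.
\]
For $k=\lceil n^{2\eta}\rceil$, at least $k$ indices are active with probability at most $m_n^k/k!\le e^{-k}$. Lemma~\ref{l:small} and $v/u=n^{\eta/(2\alpha)}$ now give the first claim. The expected number of long indices is at most
\[
 2nT(u/w_N)+\sum_{j\ge N}T(u/w_j)\le KnT(u/w_N)=n^{\eta-\gamma(1-3\eta)+o(1)}.
\]
As $\gamma>1$, this is eventually at most $\nu_n$, and \eqref{e:count} follows by independence.
\end{proof}

\section{Lower deviation theorems}\label{S:LD}

We begin with two propositions. They compare the event $\{M_n\le x\}$ with the event that no single innovation crosses a barrier, which is determined by a few very large innovations. For positive numbers $f=(f_i)$ and $0\le J\le\infty$ put
\[
 h_k^J(f)=\PC\big(C_jZ>f_{k+j}\text{ for some }0\le j\le J\wedge(n-k)\big),\qquad 1\le k\le n.
\]
Only $Z$ is integrated out here, also when $f$ is random. The function $h_k^J$ is non-increasing in $f$.

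\begin{prop}\label{p:upper}
Fix $J<\infty$. For $x\in\mathbb R$ and a finite set $A$ of integers $l\le n$, put $f_i=(x+v-H_i^A)\vee Bu$ and
\[
 \Lambda_A=(1-n^{-\eta})\min_{\cR}\sum_{k\in\cR}h_k^J(f),
\]
where the minimum is over all $\cR\subseteq\{1,\ldots,n-J\}$ with $|\cR|\ge n-(2J+2)n^{1-\eta}$. Then for large $n$, and all $x$ and $A$,
\[
 \PC(M_n\le x,\ G,\ \cL=A\mid Z_A)\le1_{\{A\subseteq\cL\}}e^{-\Lambda_A}.
\]
\end{prop}

\begin{proof}
Cut $\{1,\ldots,n\}$ into consecutive blocks $\{s+1,\ldots,s+b\}$ of length $b=\lceil n^\eta\rceil$. Discard an incomplete last block and all blocks that meet $A$. For a remaining block let $\cF_s$ be generated by the coefficients, by $Z_A$ and by $(Z_l)_{l\le s}$. For $i$ in this block define the $\cF_s$-measurable variables
\[
 D_i=\sum_{l\le s,\ l\text{ reaches }i}C_{i-l}Z_l,\qquad \tilde f_i=(x+v-D_i)\vee Bu.
\]
Let $E_s$ be the event that the block contains exactly one index $k$ with $|Z_k|>u$, that $k\le s+b-J$, and that $C_jZ_k>\tilde f_{k+j}$ for some $j\le J$. The last inequality forces $w_j|Z_k|>u$. Since $bT(u)\le n^{-\eta}$ for large $n$,
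\[
 \chi_s:=\Pr(E_s\mid\cF_s)=(1-T(u))^{b-1}\sum_{k=s+1}^{s+b-J}h_k^J(\tilde f)\ge(1-n^{-\eta})\sum_{k=s+1}^{s+b-J}h_k^J(\tilde f).
\]
As $(1-\chi)e^\chi\le1$, successive conditioning gives
\begin{equation}\label{e:mart}
 \EC\Big[\prod_s1_{E_s^c}\,e^{\chi_s}\Bigm|Z_A\Big]\le1.
\end{equation}
On $E_s\cap G$ we have $X_{k+j}=S_{k+j}+D_{k+j}+C_jZ_k>x$. So no $E_s$ occurs on $\{M_n\le x\}\cap G$.

Now suppose that $G$ occurs and $\cL=A$. Let $\cR$ consist of all $k$ such that $k,\ldots,k+J$ lie in one complete block without active indices, and none of them is in $\cB$. Such a block does not meet $A$. For $k\in\cR$ and $k\le i\le k+J$ we have $D_i=H_i^A$, and therefore $h_k^J(\tilde f)=h_k^J(f)$. Furthermore
\[
 n-|\cR|\le b+Jn/b+bn^{2\eta}+(J+1)|\cB|\le(2J+2)n^{1-\eta}.
\]
Thus $\sum_s\chi_s\ge\Lambda_A$. Both $\Lambda_A$ and $\{A\subseteq\cL\}$ are determined by the coefficients and $Z_A$, so the claim follows from \eqref{e:mart}.
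\end{proof}

For a finite set $A$ of non-positive integers, let $F_A$ be the event that $A$ is the set of all active non-positive indices. These events are disjoint.

\begin{prop}\label{p:lower}
Let $A$ be a finite set of non-positive integers. Suppose $Z_A$ is such that every $l\in A$ reaches $n$, and $f_i:=x-v-H_i^A\ge Bu$ for $1\le i\le n$. Put $\Lambda_A^*=\sum_{k=1}^nh_k^\infty(f)$. Then, uniformly over all such $x$, $A$ and $Z_A$,
\[
 \PC(M_n\le x,\ F_A\mid Z_A)\ge(1-o(1))e^{-\Lambda_A^*}-\exp(-n^{\delta_0}).
\]
\end{prop}

\begin{proof}
We work conditionally on $Z_A$. By \eqref{e:tailsum}, $F_A$ has probability at least $1-KT(u)$. Let $E$ be the event that $C_jZ_k\le f_{k+j}$ whenever $1\le k\le k+j\le n$. Since $h_k^\infty(f)\le T(u)$ and $nT(u)^2\to0$, its probability is
\[
 \prod_{k=1}^n(1-h_k^\infty(f))=(1-o(1))e^{-\Lambda_A^*}.
\]
Given $E$, the variables $Z_1,\ldots,Z_n$ are still independent, and $k$ reaches $i$ with probability at most $2T(u/w_{i-k})$. Let $E'$ be the event that no time $i\le n$ is reached by two positive indices. Given $E$, it fails with probability at most $4n(\sum_jT(u/w_j))^2\le KnT(u)^2=o(1)$. The event $E\cap E'$ is independent of $F_A$.

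On $F_A\cap E\cap E'$, relation \eqref{e:dec} gives $X_i\le S_i+H_i^A+f_i=S_i+x-v$ for $1\le i\le n$. The indices in $A$ reach all these times and so contribute nothing to $S_i$. By Lemma~\ref{l:small}, $\max_{1\le i\le n}S_i>v$ has probability at most $\exp(-n^{\delta_0})$ for large $n$.
\end{proof}

Taking $A=\emptyset$ and $J=J_0$ in the two propositions, we obtain
\begin{align}
 \PC(M_n\le x,\ G,\ \cL=\emptyset)&\le\exp\{-(1-Kn^{-\eta})\,n\lambda(x+v)\},&&x\ge0,\label{e:up0}\\
 \PC(M_n\le x,\ F_\emptyset)&\ge(1-o(1))e^{-n\lambda(x-v)}-\exp(-n^{\delta_0}),&&x\ge v+Bu.\label{e:low0}
\end{align}

\begin{rem}
Suppose $n\lambda(x_n)\to\infty$ and $\limsup n\lambda(x_n)/\log n<\gamma$. Then $v=o(x_n)$, and for small $\eta$ the relations \eqref{e:up0} and \eqref{e:low0} and Lemma~\ref{l:count} give $-\log\PC(M_n\le x_n)\sim n\lambda(x_n)$. No further assumption on the multipliers is needed in this range.
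\end{rem}

We first go beyond this range for coefficients that are eventually positive. Put
\[
 \psi(t)=\int_0^1(t+s)^\gamma\,\rmd s,\qquad K_\gamma=\int_0^\infty\frac{\rmd t}{\psi(t)}<\infty.
\]

\begin{thm}\label{t:pos}
In addition to the assumptions of Section~\ref{S:Pre}, suppose that $\xi_j-\xi_j^*\to0$ a.s., where $(\xi_j^*)$ is stationary and ergodic with values in a compact subset of $(0,\infty)$. Let $(\xi_j')$ be a copy of $(\xi_j^*)$ independent of the coefficients, and put
\[
 \Theta=\EC\Big[p\max_j\big(C_j^+/\xi_j'\big)^\alpha+r\max_j\big(C_j^-/\xi_j'\big)^\alpha\Big],\qquad
 \pi_n=\frac{rK_\gamma}{\Theta}\,nT(a_n/w_n).
\]
There is $\delta\in(0,1/\alpha)$, depending only on $\alpha$, such that with $v_n=n^{1/\alpha-\delta}$, almost surely and uniformly in $x\ge-v_n$,
\[
 (1-o(1))\big(e^{-n\lambda(x-v_n)}+\pi_n\big)\le\PC(M_n\le x)\le(1+o(1))\big(e^{-n\lambda(x+v_n)}+\pi_n\big).
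\]
In particular, almost surely $\PC(M_n\le x)\sim\pi_n$ for every fixed $x\in\mathbb R$.
\end{thm}

\begin{proof}
Take $\eta=2^{-\alpha}/40$ and $v_n=v$. Put
\[
 d_n=a_n/w_n,\qquad \rho_n=nT(d_n)=n^{-\gamma+o(1)},\qquad V=rK_\gamma/\Theta,
\]
so that $\pi_n=V\rho_n$. Since $n\lambda(2v)=n^{\eta/2+o(1)}$, the last assertion follows from the two bounds. For $\eps\in(0,1)$ let $U_\eps$ be the set of pairs $(l,z)$ for which both $t=-l/n$ and $y=-z/d_n$ lie in $[\eps,1/\eps]$.

\emph{Step 1: the effect of one negative innovation}. We claim that if $x=o(a_n)$, and $J$ is large enough in terms of $\eps$ and the coefficients, then uniformly on $\{(l,Z_l)\in U_\eps\}$
\begin{equation}\label{e:haz}
 \Lambda_{\{l\}}=\Theta y^{-\alpha}\psi(t)+o(1),\qquad \Lambda^*_{\{l\}}=\Theta y^{-\alpha}\psi(t)+o(1).
\end{equation}
On this event $l$ reaches $n$, and the barriers in both propositions satisfy
\[
 f_i=(1+o(1))\,a_ny\,\xi_{i-l}\,(t+i/n)^{-\beta}.
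\]
So all $f_i$ lie in $[ca_n,a_n/c]$ for some $c=c(\eps)$. Every $h_k^\infty(f)$ is then $O(1/n)$, and omitting $o(n)$ values of $k$ does not affect \eqref{e:haz}.

Choose $J\ge J_0$ such that $0<C_j\le c^2C_+$ for $j>J$. If $C_jZ>f_{k+j}$ for such a $j$, then $C_+Z>a_n/c$. Hence $h_k^\infty(f)=h_k^J(f)$ for $k\le n-J$. After increasing $J$, the lags $j>J$ can also be omitted in the definition of $\Theta$. Regular variation now gives
\[
 nh_k^J(f)=y^{-\alpha}(t+k/n)^\gamma\varphi(\xi_{k-l},\ldots,\xi_{k-l+J})+o(1),
\]
where
\[
 \varphi(z_0,\ldots,z_J)=p\max_{j\le J}(C_j^+/z_j)^\alpha+r\max_{j\le J}(C_j^-/z_j)^\alpha.
\]
By the ergodic theorem, almost surely and for all $J$, the empirical distributions of the vectors $(\xi_m,\ldots,\xi_{m+J})$ converge weakly to the law of $(\xi_0',\ldots,\xi_J')$. Therefore the averages of $\varphi(\xi_m,\ldots,\xi_{m+J})$, started at a sufficiently large $m$, converge to $\Theta$. Summation by parts yields \eqref{e:haz}.

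By \eqref{e:Z} and a Riemann sum approximation,
\begin{multline}\label{e:int}
 \rho_n^{-1}\sum_l\EC\big[e^{-\Theta y^{-\alpha}\psi(t)};\,(l,Z_l)\in U_\eps\big]\\
 \longrightarrow V_\eps:=r\int_\eps^{1/\eps}\!\!\int_\eps^{1/\eps}\alpha y^{-\alpha-1}e^{-\Theta y^{-\alpha}\psi(t)}\,\rmd y\,\rmd t.
\end{multline}
The integral over all $y>0$ equals $1/(\Theta\psi(t))$, so $V_\eps\uparrow V$ as $\eps\downarrow0$.

\emph{Step 2: the lower bound}. Apply Proposition~\ref{p:lower} at the level $-v$ with $A=\{l\}$. By \eqref{e:haz} and \eqref{e:int}, for all $x\ge-v$,
\[
 \sum_{l\le0}\PC(M_n\le x,\ F_{\{l\}})\ge(V_\eps-o(1))\rho_n.
\]
We also have $\PC(M_n\le x,\,F_\emptyset)\ge(1-o(1))e^{-n\lambda(x-v)}-o(\rho_n)$. For $x\ge v+Bu$ this is \eqref{e:low0}, and for smaller $x$ it is trivial because $e^{-n\lambda(Bu)}=o(\rho_n)$. Add the two inequalities and let $\eps\downarrow0$.

\emph{Step 3: reduction of the upper bound to one long index}. Since $e^{-n\lambda(v)}=o(\rho_n)$, by monotonicity we may assume $x\ge0$. Write $x'=x+v$. By Lemma~\ref{l:count} the events $G^c$ and $\{|\cL|\ge2\}$ have probability $o(\rho_n)$. The right-hand side of \eqref{e:up0} is $(1+o(1))e^{-n\lambda(x')}$ if $n\lambda(x')\le(\log n)^2$, and $o(\rho_n)$ otherwise. If $n\lambda(x')\le(\gamma/2)\log n$, then $\Pr(|\cL|=1)\le\nu_n=o(e^{-n\lambda(x')})$ and we are done. So assume
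\begin{equation}\label{e:lowlevel}
 n\lambda(x')>(\gamma/2)\log n.
\end{equation}
Then $x'=o(a_n)$ uniformly. By Proposition~\ref{p:upper} it remains to bound
\begin{equation}\label{e:onesum}
 \sum_{l\le n}\EC\big[e^{-\Lambda_{\{l\}}};\,l\in\cL\big].
\end{equation}
We fix $\eps\in(0,1)$, put $\eps'=\eps^{1+\beta}/2$, and take $J$ as in Step 1 for $\eps'$.

\emph{Step 4: position and size of the long index}. Put $W_l=w_{n\vee|l|}$ and $Y_l=W_l|Z_l|$. There is a constant $K_0$, not depending on $\eps$, such that $|H_i^{\{l\}}|\le K_0Y_l$ for all $i\in\{1,\ldots,n\}$ outside $[l,l+n/2)$. Hence for large $n$
\begin{equation}\label{e:dom}
 \Lambda_{\{l\}}\ge\frac n3\,\lambda(x'+K_0Y_l).
\end{equation}
If $K_0Y_l\le x'$, then by \eqref{e:lowlevel} this is at least $2^{-\alpha}(\gamma/7)\log n$. That case contributes at most $\nu_nn^{-2^{-\alpha}\gamma/7}$ to \eqref{e:onesum}, which is $o(\rho_n)$ by the choice of $\eta$.

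From now on let $K_0Y_l>x'$. Then $Y_l>v/K_0\to\infty$, and \eqref{e:dom} gives $\Lambda_{\{l\}}\ge cnT(Y_l)$. By Potter's bound, for all $m\in\mathbb Z$,
\begin{equation}\label{e:dyadic}
 \EC\big[e^{-\Lambda_{\{l\}}/2};\,K_0Y_l>x',\ 2^m<Y_l/a_n\le2^{m+1}\big]\le e_m\,T(a_n/W_l),
\end{equation}
where $e_m=K2^{-\alpha m/2}$ for $m\ge0$ and $e_m=K2^{2\alpha|m|}\exp(-c2^{\alpha|m|/2})$ for $m<0$. The numbers $e_m$ are summable and do not depend on $\eps$.

By \eqref{e:tailsum}, $\sum_{l\le n}T(a_n/W_l)\le K\rho_n$. For large $n$, the parts of this sum over $l<-n/\eps$ and over $|l|<\eps n$ are at most $K\eps^{\gamma-1}\rho_n$ and $3\eps\rho_n$. So by \eqref{e:dyadic} the cases
\[
 l<-n/\eps,\qquad |l|<\eps n,\qquad Y_l/a_n\notin[\eps,1/\eps]
\]
together contribute at most $\omega(\eps)\rho_n$, where $\omega(\eps)\to0$ as $\eps\downarrow0$. If $l\ge\eps n$, then $H_i^{\{l\}}=0$ for $i<\eps n$, so that $\Lambda_{\{l\}}\ge(\eps/2)n\lambda(x')\to\infty$. Using this for one factor $e^{-\Lambda_{\{l\}}/2}$ and \eqref{e:dyadic} for the other, we see that these $l$ contribute $o(\rho_n)$.

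In the remaining case $(l,-|Z_l|)\in U_{\eps'}$, and the probabilities of these events sum to $O(\rho_n)$. If $Z_l>0$, then $H_i^{\{l\}}>x'$ for $1\le i\le n$. Hence $\Lambda_{\{l\}}\ge n\lambda(Bu)/2\to\infty$, and the contribution is $o(\rho_n)$. If $Z_l<0$, then \eqref{e:haz} and \eqref{e:int} bound the contribution by $(V+o(1))\rho_n$. Thus \eqref{e:onesum} is at most $(V+\omega(\eps)+o(1))\rho_n$. Letting $\eps\downarrow0$ completes the proof.
\end{proof}

\begin{rem}
Suppose that for large $|z|$ the variable $Z$ has a density which is $O(T(|z|)/|z|)$, as is the case for non-Gaussian stable and for Student laws. Then Theorem~\ref{t:pos} takes the form
\[
 \PC(M_n\le x)\sim e^{-n\lambda(x)}+\pi_n\qquad\text{uniformly in }x\ge0.
\]
Indeed, if $n\lambda(x)\le(\log n)^2$, then $n|\lambda(x\pm v_n)-\lambda(x)|\le K(\log n)^2v_n/x\to0$. At lower levels $e^{-n\lambda(x+v_n)}=o(\pi_n)$.
\end{rem}

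\begin{rem}
Theorem~\ref{t:pos} includes deterministic coefficients with $C_j\sim w_j$, for which $\Theta=\theta$. As an example, let $\alpha>1$, $p>0$ and $T(x)\sim cx^{-\alpha}$, and consider the fractional ARIMA$(0,d,0)$ process with $0<d<1-1/(\alpha\wedge2)$. Its coefficients decrease from $C_0=1$ and satisfy $C_j\sim j^{d-1}/\Gamma(d)$. Hence for every fixed $x$
\[
 \Pr(M_n\le x)\sim\frac{rK_\gamma}{p\,\Gamma(d)^\alpha}\,n^{-\gamma},\qquad\gamma=\alpha(1-d).
\]
If $\gamma\le2$, the waiting time for an exceedance has infinite variance at every level.
\end{rem}

We now consider coefficients of both signs. For the rest of the paper we assume that
\begin{equation}\label{e:iid}
 \text{the $\xi_j$ are i.i.d.\ and bounded},\qquad\Pr(\xi_0<0)>0,\qquad\mu:=\E\xi_0\ge0.
\end{equation}
Then $B$ is a.s.\ constant and $C_+,C_->0$ a.s. Put
\[
 g_*=-\operatorname{ess\,inf}\xi_0>0,\qquad I(z)=\sup_{s\in\mathbb R}\big(sz-\log\E e^{s\xi_0}\big).
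\]
The function $I$ is convex, vanishes only at $\mu$, and is infinite for $z<-g_*$. On the interval $(-g_*,\operatorname{ess\,sup}\xi_0)$ it is finite and continuous. Each $z$ in this interval is the mean of an exponential tilt of the law of $\xi_0$, and this tilt has relative entropy $I(z)$; see Dembo and Zeitouni~\cite{DeZe98}, Section 2.2.

The next proposition limits the gain that a given number of long indices can produce, whatever their positions and sizes. Its first step uses the change of measure from the proof of Cram\'er's theorem.

\begin{prop}\label{p:gain}
Assume \eqref{e:iid}, and define $k_n$ and $\sigma$ as follows.
\begin{itemize}
\item[(i)] If $\mu>0$, take $g\in(0,g_*)$ and $\kappa>0$ with $\kappa I(-g)<1$, and put $k_n=\kappa\log n$ and $\sigma=1+\mu/g$.
\item[(ii)] If $\mu=0$, put $k_n=n^{2\eta}$ and $\sigma=1$.
\end{itemize}
There is $\delta_1>0$, which in case \textup{(ii)} depends only on $\alpha$ and $\eta$, with the following property. For each $\eps>0$, almost surely, for large $n$, all $x\in[v\log n,n^{2/\alpha}]$ and all $k\le k_n$,
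\[
 \PC(M_n\le x,\ |\cL|=k)\le\nu_n^k\exp\{-(1-\eps)\sigma^{-\alpha}n\lambda(x)\}+\exp(-n^{\delta_1}).
\]
\end{prop}

\begin{proof}
Since $\lambda(\lceil x\rceil)\sim\lambda(x)$, it suffices to treat integers $x\in[v\log n,n^{2/\alpha}+1]$. Let $\eps<1/4$. In Steps 1 and 2 all constants are deterministic.

\emph{Step 1: weighted sums of multipliers}. For $y\in\mathbb R^k$, $k\le k_n$, we define a size $\|y\|\ge0$ such that
\begin{gather}
 \sum_ly_l^2\le K\|y\|^2,\qquad\mu\sum_ly_l\le(\sigma-1)\|y\|,\label{e:gauge1}\\
 \Pr\big(W>(1-\eps)\|y\|\big)\ge p_n\quad\text{for }y\ne0,\qquad\text{where }W=-\sum_ly_l\xi_l.\label{e:gauge2}
\end{gather}
Here $p_n$ will satisfy $np_n/k_n^2\ge n^{\delta_2}$ for some $\delta_2>0$ and large $n$.

In case (ii), $W$ is centered and $\E W^4\le K(\E W^2)^2$. By H\"older's inequality, $\E W^+=\E|W|/2\ge c(\E W^2)^{1/2}$. The Paley--Zygmund inequality, applied to $W^+$, gives \eqref{e:gauge2} with a constant $p_n$ if $\|y\|$ is a small constant multiple of the Euclidean norm. Relation \eqref{e:gauge1} is clear, and we may take $\delta_2=1/2$.

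In case (i), choose $g'\in(\mu,\operatorname{ess\,sup}\xi_0)$ with $I(g')\le I(-g)$, and put
\[
 \|y\|=g\sum_ly_l^++g'\sum_ly_l^-.
\]
Again \eqref{e:gauge1} is clear. Under a new measure $\widetilde\Pr$ let the $\xi_l$ be independent and exponentially tilted, with mean $-g$ if $y_l\ge0$ and mean $g'$ if $y_l<0$. Then $W$ has mean $\|y\|$, and $W\le K\|y\|$. Hence $\widetilde\Pr(W>(1-\eps)\|y\|)\ge\eps/K$. The variable $\log(\rmd\widetilde\Pr/\rmd\Pr)$ is a sum of $k$ independent, uniformly bounded terms, each with $\widetilde\Pr$-mean at most $I(-g)$. By Chebyshev's inequality, for a suitable $K'$ it exceeds $kI(-g)+K'\sqrt k$ with $\widetilde\Pr$-probability at most $\eps/(2K)$. Therefore \eqref{e:gauge2} holds with
\[
 p_n=\frac{\eps}{2K}\exp\big\{-k_nI(-g)-K'\sqrt{k_n}\big\}=n^{-\kappa I(-g)-o(1)},
\]
and we may take $\delta_2=(1-\kappa I(-g))/2$.

\emph{Step 2: conditioning on the innovations}. Fix $x$. Call a finite set $A$ \emph{tame} if there is $\cA\subseteq\{1,\ldots,n\}$ with $|\cA|\ge(1-2\eps)n$ such that the numbers
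\[
 s_i=(x+v-H_i^A)/x,\qquad i\in\cA,
\]
are non-negative and have average at most $(1+2\eps)\sigma$. This is a property of $Z_A$ and the coefficients. We show that for large $n$
\begin{equation}\label{e:tame}
 \Pr(M_n\le x,\ G,\ |\cL|\le k_n,\ \cL\text{ is not tame})\le\exp(-cn^{\delta_2}).
\end{equation}
Condition on $(Z_i)$. We may assume that $|\cB|\le n^{1-\eta}$ and, since the empty set is tame, that $1\le|\cL|\le k_n$. Write
\[
 H_i^{\cL}=-\sum_{l\in\cL,\,l\le i}y_{l,i}\,\xi_{i-l},
\]
where $y_{l,i}=-w_{i-l}Z_l$ if $l$ reaches $i$, and $y_{l,i}=0$ otherwise. Put $y_i=(y_{l,i})_{l\in\cL}$ and
\[
 \cA=\big\{i\in\{1,\ldots,n\}\setminus\cB:\ \|y_i\|\le(1+2\eps)x\big\}.
\]
This set does not depend on the multipliers. By \eqref{e:dec2}, on $\{M_n\le x\}\cap G$ we have
\begin{equation}\label{e:nofail}
 H_i^{\cL}\le x+v\qquad\text{for all }i\in\{1,\ldots,n\}\setminus\cB.
\end{equation}

Suppose first that $|\cA|<(1-2\eps)n$. Then at least $\eps n$ times lie outside $\cA\cup\cB$. At each of them $(1-\eps)\|y_i\|\ge(1+\eps/2)x\ge x+v$, so by \eqref{e:gauge2} the inequality in \eqref{e:nofail} fails with probability at least $p_n$. The variables $H_i^{\cL}$ and $H_{i'}^{\cL}$ involve disjoint sets of multipliers unless $i-i'\in\cL-\cL$, and $|\cL-\cL|\le k_n^2$. So we can select at least $\eps n/k_n^2$ of these times at which the $H_i^{\cL}$ are independent. Thus \eqref{e:nofail} has conditional probability at most $\exp(-\eps np_n/k_n^2)$.

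Suppose next that $|\cA|\ge(1-2\eps)n$. We have
\[
 -\sum_{i\in\cA}H_i^{\cL}=\sum_{j\ge0}c_j\xi_j,\qquad c_j=\sum_{l\in\cL,\ l+j\in\cA}y_{l,l+j}.
\]
By \eqref{e:gauge1}, the mean of this sum is at most $(\sigma-1)(1+2\eps)x|\cA|$. By \eqref{e:gauge1} and the Cauchy--Schwarz inequality,
\[
 \sum_jc_j^2\le k_n\sum_{i\in\cA}\sum_ly_{l,i}^2\le Kk_nnx^2.
\]
Hoeffding's inequality shows that the sum exceeds its mean by more than $\eps x|\cA|$ with probability at most $\exp(-cn/k_n)$. If it does not, then the average of $s_i$ over $\cA$ is at most $1+v/x+(\sigma-1)(1+2\eps)+\eps\le(1+2\eps)\sigma$. Together with \eqref{e:nofail}, this makes $\cL$ tame. Hence \eqref{e:tame} holds.

\emph{Step 3: conditioning on the coefficients}. Sum \eqref{e:tame} over the polynomially many values of $x$. By Markov's inequality and the Borel--Cantelli lemma, almost surely the union of these events has $\PC$-probability at most $\exp(-n^{\delta_2/2})$ for large $n$.

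Let $A$ be tame, and apply Proposition~\ref{p:upper} with $J=J_0$. For $i\in\cA$ its barrier satisfies $f_i\le(s_i+\eps)x$. If $C_\pm$ are attained at the lags $j_\pm\le J_0$, then for $m\le n-J$
\[
 h_m^J(f)\ge\PC(C_+Z>f_{m+j_+})+\PC(-C_-Z>f_{m+j_-}).
\]
The numbers $(s_i+\eps)^{-\alpha}$ are bounded, so omitting $o(n)$ of them changes their sum by $o(n)$. Uniform convergence on $[\eps,\infty)$ and Jensen's inequality therefore give
\[
 \Lambda_A\ge T(x)\Big(\theta\sum_{i\in\cA}(s_i+\eps)^{-\alpha}-o(n)\Big)
 \ge n\lambda(x)\Big(\frac{1-2\eps}{(1+3\eps)^\alpha\sigma^\alpha}-o(1)\Big).
\]
Integrate the bound of Proposition~\ref{p:upper} over the values of $Z_A$ for which $A$ is tame, sum over $|A|=k$, and use Lemma~\ref{l:count}. As $\eps$ is arbitrary, the claim follows with any $\delta_1<\delta_0\wedge(\delta_2/2)$.
\end{proof}

For $\mu>0$ define, with the convention $1/\infty=0$,
\begin{equation}\label{e:R}
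 R(t)=\inf_{g>0}\Big\{\frac{\gamma}{I(-g)}+t\Big(\frac{g}{g+\mu}\Big)^\alpha\Big\},\qquad t>0.
\end{equation}
In units of $(\log n)^2$, the first term is the cost of $\log n/I(-g)$ very large innovations. These can raise the barrier by the factor $1+\mu/g$ at most times without causing an exceedance. The second term is the cost of keeping the other innovations below the raised barrier. The function $R$ is positive, non-decreasing and concave, hence continuous, and
\[
 \lim_{t\downarrow0}\frac{R(t)}t=\Big(\frac{g_*}{g_*+\mu}\Big)^\alpha<1,\qquad\lim_{t\to\infty}R(t)=\frac{\gamma}{I(0)}.
\]

\begin{thm}\label{t:signed}
In addition to the assumptions of Section~\ref{S:Pre}, suppose that \eqref{e:iid} holds with $\mu>0$. Then almost surely, for every sequence $x_n\ge-a_n$ with $n\lambda(x_n)/\log n\to\infty$,
\[
 -\log\PC(M_n\le x_n)\sim(\log n)^2\,R\Big(\frac{n\lambda(x_n)}{(\log n)^2}\Big).
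\]
In particular, almost surely, for every fixed $x\in\mathbb R$,
\[
 \lim_{n\to\infty}\frac{\log\PC(M_n\le x)}{(\log n)^2}=-\frac{\alpha\beta}{I(0)}.
\]
\end{thm}

\begin{proof}
Write $\ell=\log n$ and $\tau_n=n\lambda(x_n)$. The auxiliary parameters below can be taken from countable sets, so one null set serves all sequences $(x_n)$. Passing to subsequences, we may assume that $\tau_n/\ell^2\to t\in[0,\infty]$. If $t<\infty$, then $x_n=n^{1/\alpha+o(1)}$, so $x_n$ eventually lies in the range of Proposition~\ref{p:gain}, whatever $\eta$ is.

\emph{Step 1: the upper bound on the probability}. Let $0<t<\infty$ and $K_1=2/I(0)$. By \eqref{e:count}, $\Pr(|\cL|>K_1\ell)\le\exp(-R(t)\ell^2)$. Fix $\eps>0$. For $k\le K_1\ell$ choose $\kappa\in\{\eps,2\eps,\ldots\}$ with $(\kappa-\eps)\ell\le k\le\kappa\ell$. Only finitely many values of $\kappa$ occur. Put
\[
 g_\kappa=\sup\{g\in(0,g_*):\ \kappa I(-g)<1\},\qquad\sup\emptyset=0.
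\]
Every $g>g_\kappa$ satisfies $1/I(-g)\le\kappa$, and so
\[
 R(t)\le\gamma\kappa+t\big(g_\kappa/(g_\kappa+\mu)\big)^\alpha.
\]
If $g_\kappa>0$ we use Proposition~\ref{p:gain} with $g$ arbitrarily close to $g_\kappa$ from below, and if $g_\kappa=0$ we use \eqref{e:count}. In both cases
\begin{align*}
 -\ell^{-2}\log\PC(M_n\le x_n,\ |\cL|=k)&\ge\gamma(1-4\eta)(\kappa-\eps)+t\Big(\frac{g_\kappa}{g_\kappa+\mu}\Big)^\alpha-o(1)\\
 &\ge R(t)-\gamma\eps-4\gamma\eta K_1-o(1).
\end{align*}
Summing the probabilities over $k$ and letting $\eps,\eta\downarrow0$ gives the required bound.

For $t=\infty$ the bound follows from the case of finite $t$ by monotonicity in the level. For $t=0$ take any $g\in(0,g_*)$ and $0<\kappa<1/I(-g)$. Then $\Pr(|\cL|>\kappa\ell)\le\exp(-\gamma\kappa\ell^2/2)=o(e^{-\tau_n})$, and Proposition~\ref{p:gain} yields
\[
 -\log\PC(M_n\le x_n)\ge(1-o(1))\big(g/(g+\mu)\big)^\alpha\tau_n.
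\]
It remains to let $g\uparrow g_*$.

\emph{Step 2: positions for the large innovations}. Let $k=k(n)\to\infty$ and $z<\mu$ be of one of two kinds:
\[
 z=-g_*\ \text{ and }\ k=O(\ell),\qquad\text{or}\qquad z>-g_*\ \text{ and }\ k=\lceil\kappa\ell\rceil\ \text{ with }\ \kappa I(z)>1.
\]
Fix a small $\eps>0$ and put $n_1=n\lceil\ell\rceil$. Call a set $A\subseteq\{-2n_1,\ldots,-n_1-1\}$ with $k$ elements \emph{good} if $\sum_{l\in A}\xi_{i-l}$ is at least $zk$ for all $1\le i\le n$, and at least $(\mu-\eps)k$ for all but at most $n/\sqrt k$ of these $i$. We claim that almost surely there are at least $n_1^k/(2\,k!)$ good sets for large $n$.

Keep the multipliers fixed, and draw $l_1,\ldots,l_k$ independently and uniformly from $\{-2n_1,\ldots,-n_1-1\}$. They are distinct with probability $1-o(1)$. For each $i$ the variables $\xi_{i-l_1},\ldots,\xi_{i-l_k}$ are i.i.d. By the strong law of large numbers and $n=o(n_1)$, their common law converges weakly to that of $\xi_0$, uniformly in $i\le n$. If $z=-g_*$, their sum is never below $zk$. Otherwise choose $s\ge0$ with $\kappa(-sz-\log\E e^{-s\xi_0})>1$. By the exponential Markov inequality, the sum is below $zk$ with probability at most
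\[
 \exp\{k(sz+\log\E e^{-s\xi_0}+o(1))\}=o(1/n).
\]
By Chebyshev's inequality it is below $(\mu-\eps)k$ with probability $O(1/k)$. A union bound and Markov's inequality show that $\{l_1,\ldots,l_k\}$ is good with probability $1-o(1)$, which proves the claim.

Let $h=n^{1/\alpha+o(1)}$. For a good set $A$ let $E_A$ be the event that $-w_{|l|}Z_l\in(h,(1+\eps)h]$ for all $l\in A$. Since $r>0$, we have $\Pr(E_A)\ge(cT(h/w_{2n_1}))^k=n^{-(1+\gamma+o(1))k}$. Consequently
\begin{equation}\label{e:cost}
 \sum_{A\text{ good}}\Pr(E_A)\ge\exp\{-(\gamma+o(1))k\ell\}.
\end{equation}
Moreover $w_{i-l}/w_{|l|}\to1$ uniformly in $1\le i\le n$ and $l\in A$. So for large $n$, on $E_A$ every $l\in A$ reaches $n$ and
\begin{equation}\label{e:mask}
 -H_i^A\ge h\sum_{l\in A}\xi_{i-l}-2\eps Bhk,\qquad1\le i\le n.
\end{equation}

\emph{Step 3: the lower bound on the probability}. Let $t=\infty$. Take $z\in(0,\mu)$, $\eps<z/(4B)$ and $h=a_n$. By \eqref{e:mask}, on $E_A$ the barrier of Proposition~\ref{p:lower} is at least $a_n$. So $\Lambda_A^*\le n\lambda(a_n)=O(1)$. The events $F_A$ are disjoint, and therefore \eqref{e:cost} gives
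\[
 -\log\PC(M_n\le x_n)\le(\gamma\kappa+o(1))\ell^2.
\]
Let $\kappa\downarrow1/I(z)$ and then $z\downarrow0$.

Let $t<\infty$. Take $z=-g$ with $g\in(0,g_*]$, and $h=x_n/(k(g+3\eps B))$. By \eqref{e:mask}, on $E_A$ the barrier satisfies $f_i\ge c_1x_n$ for all $i$, where $c_1=c_1(\eps,g)>0$. Outside a set of $o(n)$ times it satisfies
\[
 f_i\ge(\sigma_\eps-o(1))x_n,\qquad\sigma_\eps=1+\frac{\mu-\eps-2\eps B}{g+3\eps B}.
\]
Choose $J$ with $Bw_J\le\eps c_1$. If none of the times $m,\ldots,m+J$ is exceptional, then by separating the lags $j\le J$ and $j>J$ we get
\[
 h_m^\infty(f)\le\lambda\big((\sigma_\eps-o(1))x_n\big)+T(x_n/\eps).
\]
For the other $o(n)$ values of $m$ we have $h_m^\infty(f)\le\lambda(c_1x_n)$. Thus $\Lambda_A^*\le(\sigma_\eps^{-\alpha}+\eps^\alpha/\theta+o(1))\tau_n$. As $\eps$ is arbitrary, Proposition~\ref{p:lower} and \eqref{e:cost} yield
\[
 -\log\PC(M_n\le x_n)\le(\gamma+o(1))k\ell+\Big(\Big(\frac g{g+\mu}\Big)^\alpha+o(1)\Big)\tau_n.
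\]
For $g=g_*$ choose $k\to\infty$ with $k\ell=o(\tau_n)$. This settles the case $t=0$. For $t>0$ it gives a bound at least as good as those corresponding to $g\ge g_*$ in \eqref{e:R}. For $g<g_*$ let $\kappa\downarrow1/I(-g)$. Taking the infimum over $g$ completes the proof.
\end{proof}

\begin{thm}\label{t:centered}
In addition to the assumptions of Section~\ref{S:Pre}, suppose that \eqref{e:iid} holds with $\mu=0$. There is $\delta>0$, depending only on $\alpha$, such that almost surely
\[
 -\log\PC(M_n\le x_n)\sim n\lambda(x_n)
\]
for every sequence with $n\lambda(x_n)\to\infty$ and $n\lambda(x_n)\le n^\delta$. In particular, almost surely, $\PC(M_n\le x)\le\exp(-n^{\delta/2})$ for every fixed $x$ and all large $n$.
\end{thm}

\begin{proof}
Take $\eta=1/10$ and $\delta<\min\{\delta_0,\delta_1,\eta/2\}$. Since $n\lambda(v\log n)=n^{\eta/2+o(1)}$, eventually $x_n\in[v\log n,n^{2/\alpha}]$. The lower bound on the probability follows from \eqref{e:low0}. For the upper bound, sum the inequality of Proposition~\ref{p:gain} over $k\le n^{2\eta}$ and note that $\{|\cL|>n^{2\eta}\}\subseteq G^c$. The last assertion follows by comparison with levels for which $n\lambda(x_n)\sim n^\delta/2$.
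\end{proof}

\begin{rem}
All three regimes occur in one simple family. Let $p>0$ and $C_j=\pm(j+1)^{-\beta}$, where the signs are independent and each is positive with probability $a$. For $a=1$ the persistence probability is regularly varying with index $-\alpha\beta$. For $1/2<a<1$ it equals
\[
 \exp\Big\{-\frac{2\alpha\beta+o(1)}{|\log(4a(1-a))|}\,(\log n)^2\Big\},
\]
and for $a=1/2$ it is eventually at most $\exp(-n^{\delta/2})$. Replacing $(C_j,Z_i)$ by $(-C_j,-Z_i)$ leaves the process unchanged and interchanges $p$ and $r$. When $p>0$ this covers $a<1/2$, and more generally the versions of Theorems~\ref{t:pos} and~\ref{t:signed} for negative multipliers and for a negative mean.
\end{rem}

\begin{rem}
All our results are conditional on the coefficients and require bounded multipliers. Under \eqref{e:iid} two ranges remain open. For $\mu>0$ we have not treated the levels at which $n\lambda(x)/\log n$ has a finite limit not smaller than $\gamma$. For $\mu=0$ we do not know whether the conclusion of Theorem~\ref{t:centered} holds for all $x_n\to\infty$ with $n\lambda(x_n)\to\infty$, nor whether the persistence probability decays exponentially.
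\end{rem}

\end{document}
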